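\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\dhid}{d_{\mathrm{hid}}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computational Complexity in Nonlinear Least Squares\\ via Hidden Degrees of Freedom}
\author{Claude}
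\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Jacobian and Hessian of a fitted nonlinear least squares model give a classical prediction of its generalization gap. This prediction can fail when the learning rule jumps between minima, and we call its error the hidden degrees of freedom. Under fixed design and Gaussian noise, we show that this statistical error measures computational difficulty. For every model, the polynomial degree needed to locate a well conditioned global minimizer is, up to constants, one plus the normalized square of its hidden degrees of freedom. The lower bound also holds for all well conditioned local minimizers. Thus low degree algorithms cannot reach a well conditioned minimum at which the learned geometry misstates generalization. In particular, the prediction is asymptotically exact at such minima for gradient descent run up to logarithmic time, without any regularity assumption on the selected branch. For a polynomial neuron in the rough phase of its landscape, we deduce that every well conditioned minimum reachable by these algorithms is correlated with the teacher. The upper bound on the degree follows by shifting the noise along the fitted predictions, which separates competing minima, and applying Gaussian isoperimetry and an isolation lemma.
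\end{abstract}

\section{Introduction}

A trained model comes with an estimate of how much it has overfitted: differentiate each fitted value with respect to its own response, and add the results. For convex problems this estimate is correct on average \cite{stein,efron}. It has long been used for neural networks too \cite{moody}. In a nonconvex problem, however, the noise also decides \emph{which} minimum is returned, and no derivative at that minimum records the decision.

Kharel, Kuzborskij, Rebeschini and Abbasi-Yadkori \cite{source} bound the generalization gap of a local minimizer through its learned geometry, under a selection assumption that forbids jumps between minima. They show that some such assumption is needed, and they leave the treatment of gradient based training open. We ask when learned geometry gives the right answer. For well conditioned global minimizers, it does so precisely when the minimizer is easy to compute in the sense of low degree polynomials.

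\paragraph{Setup.}
Fix inputs $x_1,\ldots,x_n$ and write $f(\theta)=(f(x_i;\theta))_{i\le n}$. The response vector is $Y=f^\star+\sigma\xi$ with $\xi\sim\mathcal N(0,I_n)$, and the objective is
\[
L_\lambda(\theta)=\wh L(\theta)+\frac\lambda2\|\theta\|^2,\qquad
\wh L(\theta)=\frac1{2n}\|f(\theta)-Y\|^2,\qquad \theta\in\R^p,\quad\lambda\ge0 .
\]
The gap $\gen(\theta)$ is the expected loss on fresh responses at the same inputs, minus $\wh L(\theta)$. We assume that $f$ is continuous. A local minimizer is \emph{nondegenerate} if $f$ is $C^2$ near it and $\wh H_\lambda=\nabla^2L_\lambda\succ0$ there. With $J=Df(\theta)$ and $\wh G=J^\top J/n$, put
\[
S=\tfrac1nJ\wh H_\lambda^{-1}J^\top,\qquad
\df=\tr S=\tr(\wh H_\lambda^{-1}\wh G),\qquad \deff=\tr S^2 .
\]
Here $\df$ is the local degrees of freedom and $\deff$ is the effective dimension of \cite{source}. Define the standardized fit and the \emph{hidden degrees of freedom} by
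\[
u(\theta)=\frac{f(\theta)-f^\star}{\sigma},\qquad \dhid=\ip{\xi}{u(\theta)}-\df .
\]
Expanding the squares gives
\begin{equation}\label{eq:gap}
\gen(\theta)=\gen^\star+\frac{\sigma^2}{n}\,(\df+\dhid),\qquad
\gen^\star=\frac{\sigma^2}{2}\Bigl(1-\frac{\|\xi\|^2}{n}\Bigr).
\end{equation}
The term $\gen^\star$ has mean zero and does not involve the model. Hence $\dhid$ is the overfitting that local geometry misses.

Under the selection assumption, Stein's identities give $\E\dhid=0$ and $\E\dhid^2=\E\|u\|^2+\E\deff$ \cite{stein,bellec}. For discontinuous estimators, $\E\dhid$ has been expressed as an integral over their singularities \cite{hansen,tibshirani,mikkelsen}. A separate literature proves that stable algorithms, such as low degree polynomials, cannot find certain optima of particular random landscapes \cite{gjw,huang,gong}. We show that the two subjects concern the same quantity (Table~\ref{tab}). Appendix~\ref{app:related} discusses other work and the origins of our tools.

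\subsection{Summary of contributions}

Informally, a \emph{well at scale $N$} is a minimizer with $\|u\|^2,\deff\lesssim N$, around which the objective grows quadratically in the predictions over a distance of order $\sqrt N$. One may keep in mind $N=n$.

\begin{enumerate}[leftmargin=*]
\item \textbf{Hidden overfitting determines the degree.}
A polynomial of degree $D$ finds only wells with $\dhid^2\lesssim ND$. Conversely, one polynomial of degree $O(D)$ finds the global minimizer whenever it is a well with $\dhid^2\le ND$ (Theorem~\ref{thm:main}). In short,
\[
\text{degree needed}\ \asymp\ 1+\dhid^2/N .
\]
The constants do not depend on the model, the design, $n$ or $p$.

\item \textbf{A necessary and sufficient form of stability.}
A global well has $\dhid^2\lesssim ND$ if and only if it survives a perturbation of the noise with relative variance of order $1/D$ (Theorems~\ref{thm:forward} and~\ref{thm:converse}). Sufficiency holds for every learning rule, and the perturbation can be carried out by retraining once.

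\item \textbf{Gradient descent.}
At any well that gradient descent reaches within time $c\log n$, the gap equals $\gen^\star+\sigma^2\df/n+o(1)$ (Corollary~\ref{cor:gd}). This includes the regime in which the gap itself does not vanish.

\item \textbf{Spurious wells are out of reach.}
For a polynomial neuron in dimension $d$, throughout the rough phase, algorithms of degree $o(d)$ find no well below an explicit overlap with the teacher (Corollary~\ref{cor:neuron}).
\end{enumerate}

\begin{table}[t]
\centering\footnotesize
\caption{The closest results. They address different questions and are not ordered by strength.}\label{tab}
\begin{tabular}{@{}p{.13\textwidth}p{.38\textwidth}p{.42\textwidth}@{}}
\toprule
Reference & Setting & Conclusion\\\midrule
\cite{stein,bellec} & Sobolev estimators & Mean and variance of $\dhid$\\
\cite{source} & Sobolev selection of local minimizers & Expected gap $O(\sqrt{\E\deff/n})$\\
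\cite{hansen,tibshirani,mikkelsen} & Discontinuous estimators & Sign of, or formula for, $\E\dhid$\\
\cite{huang,gong} & Spin glasses, perceptron & Hardness of stable or isolated optima\\\midrule
This paper & Wells of any model, Gaussian noise & Matching degree bounds in terms of $\dhid$\\
\bottomrule
\end{tabular}
\end{table}

\section{Hidden Degrees of Freedom and Algorithmic Degree}

\subsection{Wells and low degree algorithms}

Rescale the objective as
\[
\cE_\xi(\theta)=\frac n{\sigma^2}L_\lambda(\theta)=\tfrac12\|u(\theta)-\xi\|^2+\Omega(\theta).
\]
Then $S=Du\,(\nabla^2\cE_\xi)^{-1}Du^\top$. Our proofs allow any $C^2$ penalty $\Omega$, and any smooth manifold of parameters.

\begin{definition}[Well]\label{def:well}
Fix $N\ge1$, $\gamma\in(0,1]$, $r>0$, and a continuous map $\pi$ from parameters to a Euclidean space. A nondegenerate local minimizer $\theta$ is a \emph{well} if $\|u(\theta)\|^2\le N$, $\gamma^2\deff\le N$, and
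\begin{equation}\label{eq:growth}
\cE_\xi(\theta')\ge\cE_\xi(\theta)+\frac\gamma2\|u(\theta')-u(\theta)\|^2
\quad\text{whenever}\quad\|\pi(\theta')-\pi(\theta)\|<r .
\end{equation}
Unless stated otherwise, $\pi=u$ and $r=\rho\sqrt N$ with $\rho\in(0,1]$.
\end{definition}

Letting $\theta'\to\theta$ in \eqref{eq:growth} gives $\wh H_\lambda\succeq\gamma\wh G$, and so $0\preceq S\preceq I/\gamma$. The condition on $\deff$ is therefore automatic when $N\ge\min(n,p)$. Condition \eqref{eq:growth} is a finite radius counterpart of the prediction visible curvature in \cite{source}.

For the converse results only, we require that $N$ dominate the local Gaussian width of the model:
\begin{equation}\label{eq:scale}
\E\sup\bigl\{|\ip\xi{u(\theta)}|:\ \|u(\theta)\|^2\le N\bigr\}\le N .
\end{equation}
This is the usual critical radius condition of least squares theory \cite{wainwright}. It holds for every model when $N\ge n$.

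\begin{definition}[Degree]
An \emph{algorithm of degree $D$} is a polynomial map $P:\R^n\to\R^n$ of degree at most $D$ with $\E\|P(Y)\|^2\le N$. Its coefficients may depend on everything except the noise. It \emph{finds} $\theta$ if $\|P(Y)-u(\theta)\|\le r/4$.
\end{definition}

Such a map can be evaluated with $n^{O(D)}$ arithmetic operations. Failure of degree $D$ is a standard form of evidence that running time roughly exponential in $D$ is needed \cite{hopkins,gjw}. A \emph{learning rule} is any Borel map $\xi\mapsto\wh\theta$. Randomized rules are covered by conditioning on their seed.

\subsection{The degree of a well}

\begin{theorem}[Hidden degrees of freedom determine the degree]\label{thm:main}
For $\gamma,\rho,\delta\in(0,1]$ there is a constant $C$, bounded by a polynomial in $1/\gamma,1/\rho,1/\delta$, such that the following hold for every model and every $D\ge1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
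\item For every algorithm of degree $D$, with probability at least $1-\delta$, every well that it finds satisfies
\[
|\dhid|\le C\sqrt{ND}.
\]
\item Assume \eqref{eq:scale} and let $\wh\theta$ be a learning rule. There is an algorithm of degree $CD$ such that, with probability at least $1-\delta$, it finds $\wh\theta$ whenever $\wh\theta$ is a global minimizer and a well with
\[
\dhid\le\sqrt{ND}.
\]
\end{enumerate}
\end{theorem}

To read the theorem, take $N=n$ and suppose that the global minimizer is a well with probability tending to one. By \eqref{eq:gap}, local geometry predicts its gap up to $o_{\PP}(\sigma^2)$ if and only if degree $o(n)$ finds it with probability tending to one. The error is $O_{\PP}(\sigma^2/\sqrt n)$, as under the selection assumption, if and only if bounded degree finds it with any prescribed probability below one. Appendix~\ref{app:examples} shows that all intermediate degrees occur, and that nondegeneracy alone would not suffice in (a).

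\begin{proof}[Proof sketch.]
Polynomials of degree $D$ barely change under a perturbation of relative variance much less than $1/D$. Maps with this stability can in turn be approximated in degree $O(D)$. It remains to connect stability with $\dhid$, which is done by the next two theorems. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\subsection{From stability to generalization and back}

For $\eps\in(0,1]$ and independent standard Gaussian vectors $z,\zeta,\zeta'$, write
\begin{equation}\label{eq:split}
\xi=\sqrt{1-\eps}\,z+\sqrt\eps\,\zeta,\qquad
\xi'=\sqrt{1-\eps}\,z+\sqrt\eps\,\zeta' .
\end{equation}
Given a learning rule, $u$, $S$ and $\dhid$ refer to its output at $\xi$, and $u'$ to its output at $\xi'$.

\begin{theorem}[Stability implies the local formula]\label{thm:forward}
Allow any $\pi$ and $r$ in Definition~\ref{def:well}. Let $\wh\theta$ be a learning rule, let $c$ be a random vector with $(z,c)$ independent of $\zeta$, and let $A$ be a fixed $n\times n$ matrix with $\|A\|_{\rm op}\le1$. For every $L\ge1$,
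\[
\PP\Bigl(\wh\theta\text{ is a well},\ \ \|\pi(\wh\theta)-c\|<\frac r2,\ \
|\ip\xi{Au}-\tr(AS)|>\frac{5L}{\gamma}\sqrt{\frac N\eps}\Bigr)\le4e^{-L}.
\]
\end{theorem}

The choice $A=I$ bounds $\dhid$. The vector $c$ only has to identify the well. It need not approximate $\wh\theta$ on any finer scale.

\begin{proof}[Proof sketch.]
Given $(z,c)$, the wells near $c$ have predictions that are Lipschitz in $\zeta$. A change of variables then gives Stein's formula in $\zeta$ with high probability. The rule cannot see how $\xi$ was split, so the formula transfers from $\zeta$ to $\xi$. See Appendix~\ref{app:forward}.
\end{proof}

\begin{theorem}[The local formula implies stability]\label{thm:converse}
Assume \eqref{eq:scale} and let $D\ge1$. Given a learning rule, let $\cW$ be the set of $\xi$ at which $\wh\theta$ is a global minimizer and a well with $\dhid\le\sqrt{ND}$. For $\eta\in(0,1/e)$ there is $c_0\in(0,1]$, with $1/c_0$ bounded by a polynomial in $1/\gamma,1/\rho,1/\eta$, such that for all $\eps\le c_0/D$,
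\[
\PP\bigl(\xi\in\cW,\ \xi'\in\cW,\ \|u-u'\|>r/8\bigr)\le9\eta .
\]
\end{theorem}

No bound on the number of minima is assumed, and nothing is assumed outside $\cW$.

\begin{proof}[Proof sketch.]
Shift the noise in the direction $u$. Global optimality makes this shift injective, and to first order its cost in Gaussian measure is $\dhid$. The shift also opens gaps between the regions in which different wells win. By isoperimetry, gaps around many small regions would occupy too much measure. So, given $z$, only boundedly many wells compete, and a switch among them requires a near tie. The set of near ties has many disjoint shifted copies of comparable measure, so it is small. See Appendices~\ref{app:few}--\ref{app:converse}.
\end{proof}

\section{Consequences for Training}\label{sec:training}

\subsection{Retraining and gradient descent}

The perturbation in Theorem~\ref{thm:forward} can be performed without knowing $f^\star$.

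\begin{corollary}[One retraining]\label{cor:retrain}
Let $\wh\theta$ and $\widetilde\theta$ be the outputs of any learning rule on $Y$ and on $Y+\tau\widetilde w$, where $\tau>0$ and $\widetilde w\sim\mathcal N(0,I_n)$ is independent of $Y$. For $L\ge1$, with probability at least $1-4e^{-L}$, if $\wh\theta$ is a well and $\|\pi(\wh\theta)-\pi(\widetilde\theta)\|<r/2$, then
\[
\Bigl|\gen(\wh\theta)-\gen^\star-\frac{\sigma^2\df}{n}\Bigr|
\le\frac{5L\sigma^2}{\gamma n}\sqrt{N(1+\sigma^2/\tau^2)} .
\]
\end{corollary}

For the rest of this section, wells are measured in parameter space, so that $\pi(\theta)=\theta$.

\begin{corollary}[Gradient descent]\label{cor:gd}
Let $f$ be $C^2$ with $\|\wh G(\theta)\|_{\rm op}\le b^2$ for all $\theta$. Let $\kappa\ge0$, and suppose that with probability at least $1-\delta$ we have $-\kappa I\preceq\nabla^2L_\lambda\preceq(2/\alpha)I$ everywhere. Let $\theta_T$ be the iterate after $T/\alpha$ gradient steps of size $\alpha$, from an initialization independent of the noise. With probability at least $1-3\delta$, every well $\theta$ with $\|\theta-\theta_T\|\le r/4$ satisfies
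\[
\Bigl|\gen(\theta)-\gen^\star-\frac{\sigma^2\df}{n}\Bigr|
\le C(\gamma,\delta)\,\frac{\sigma^2\sqrt N}{n}\Bigl(1+\frac{\sigma bTe^{\kappa T}}{r}\Bigr).
\]
\end{corollary}

For $N=O(n)$ and fixed constants, the error vanishes when $T\le c\log n$ with $2c\kappa<1$. Since $\df\le\sqrt{n\deff}$, the leading term obeys the rate of \cite{source}, now without a selection assumption. In trajectory based stability bounds \cite{hardt,richards}, the expansion factor multiplies the whole bound on the gap. Here it appears only in the remainder of a two sided estimate.

\subsection{A polynomial neuron}

When $S$ can be computed, Theorem~\ref{thm:forward} becomes an equation that every reachable well must satisfy. Let $h_k$ be the normalized Hermite polynomials, fix $c_1,\ldots,c_K\ge0$, and consider
\[
f(x;\theta)=\sigma\sqrt{d/n}\,\sum_{k=1}^K\sqrt{c_k}\,h_k(\theta^\top x),\qquad
\theta\in\mathbb S^{d-1},\qquad f^\star=\beta f(\theta^\star),\quad\beta\ge0 .
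\]
Take a design whose empirical moments up to order $2K$ are those of $\mathcal N(0,I_d)$. Such designs exist \cite{seymour}. Put $\nu(t)=\sum_kc_kt^k$, $\nu_1=\nu'(1)$ and $\nu_2=\nu''(1)$.

\begin{corollary}[Reachable wells are informative]\label{cor:neuron}
Fix $\nu$ with $\nu_2>\nu_1$, and fix $\beta\ge0$ and $\kappa>0$. There is $r>0$ with the following property. Let $\mathcal A(Y)\in\R^d$ be a polynomial of degree $o(d)$ with $\E\|\mathcal A\|^2=O(1)$, or the spherical gradient flow of $\cE_\xi/d$ at a time $o(\log d)$ from an independent start. With probability tending to one as $d\to\infty$, every local minimizer $\theta$ with $\nabla^2\cE_\xi(\theta)\succeq\kappa dI$ and $\|\theta-\mathcal A(Y)\|\le r/4$ satisfies
\[
\beta\,m\,\nu'(m)\ge\frac{\nu_2-\nu_1}{\sqrt{\nu_2}},\qquad m=\theta^\top\theta^\star .
\]
In particular, on pure noise $(\beta=0)$ there is no such minimizer.
\end{corollary}

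For $\beta=0$ the objective is a mixed spherical spin glass, with $c_1$ playing the role of an external field. Huang and Sellke \cite{huang} proved that Langevin dynamics finds no well in dimension free time when there is no field. Corollary~\ref{cor:neuron} treats polynomials of degree $o(d)$ in the whole range $\nu_2>\nu_1$. The boundary of this range is the known threshold beyond which the landscape has a single local minimum \cite{belius}. The three corollaries are proved in Appendix~\ref{app:training}.

\section{Discussion}

The gap of a well splits into a part visible in its Jacobian and Hessian and a part paid for choosing it. For global minimizers, the second part is the square root of the degree needed to make that choice, in units of $\sigma^2\sqrt N/n$. Local geometry can thus be reliable for stable algorithms even in landscapes where it is badly wrong at the global minimum. Conversely, Theorem~\ref{thm:main}(b) turns an arithmetic circuit lower bound for approximating a global well into a lower bound on its overfitting.

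The results have limits. They concern fixed design and Gaussian noise, and the degree bounds match only when $\gamma$ and $\rho$ are bounded below. We do not claim that typical deep networks end in such wells. The polynomial in Theorem~\ref{thm:main}(b) may depend on $f^\star$ and is not constructed efficiently, so degree measures the cost of adapting to the noise and ignores the cost of the noiseless problem. Low degree hardness is not a lower bound against all algorithms. Finally, gradient descent beyond logarithmic time is covered only through the test in Corollary~\ref{cor:retrain}.

\begin{thebibliography}{99}\small
\bibitem{franz} A. Bandeira, A. El Alaoui, S. Hopkins, T. Schramm, A. Wein, I. Zadik. The Franz--Parisi criterion and computational trade-offs in high dimensional statistics. \emph{NeurIPS}, 2022.
\bibitem{belius} D. Belius, J. \v Cern\'y, S. Nakajima, M. Schmidt. Triviality of the geometry of mixed $p$-spin spherical Hamiltonians with external field. \emph{J. Stat. Phys.}, 2022.
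\bibitem{bellec} P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 2021.
\bibitem{bsz} G. Ben Arous, E. Subag, O. Zeitouni. Geometry and temperature chaos in mixed spherical spin glasses at low temperature: the perturbative regime. \emph{Comm. Pure Appl. Math.}, 2020.
\bibitem{chatterjee} S. Chatterjee. \emph{Superconcentration and Related Topics}. Springer, 2014.
\bibitem{cck} V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{clerico} E. Clerico, T. Farghly, G. Deligiannidis, B. Guedj, A. Doucet. Generalisation under gradient descent via deterministic PAC-Bayes. \emph{ALT}, 2025.
\bibitem{ck} L. Cugliandolo, J. Kurchan. Analytical solution of the off-equilibrium dynamics of a long-range spin-glass model. \emph{Phys. Rev. Lett.}, 1993.
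\bibitem{efron} B. Efron. The estimation of prediction error: covariance penalties and cross-validation. \emph{J. Amer. Statist. Assoc.}, 2004.
\bibitem{gjw} D. Gamarnik, A. Jagannath, A. Wein. Low-degree hardness of random optimization problems. \emph{FOCS}, 2020.
\bibitem{gong} S. Gong, B. Huang, S. Li, M. Sellke. Stable algorithms cannot reliably find isolated perceptron solutions. arXiv:2604.00328, 2026.
\bibitem{hansen} N. R. Hansen, A. Sokol. Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997, 2014.
\bibitem{hardt} M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}, 2016.
\bibitem{hopkins} S. Hopkins. \emph{Statistical Inference and the Sum of Squares Method}. PhD thesis, Cornell, 2018.
\bibitem{huang} B. Huang, M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.
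\bibitem{source} A. Kharel, I. Kuzborskij, P. Rebeschini, Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799, 2026.
\bibitem{kos} A. Klivans, R. O'Donnell, R. Servedio. Learning geometric concepts via Gaussian surface area. \emph{FOCS}, 2008.
\bibitem{ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{fission} J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. \emph{J. Amer. Statist. Assoc.}, 2025.
\bibitem{lixu} S. Li, Y. Xu. Pointwise generalization in deep neural networks. arXiv:2605.18598, 2026.
\bibitem{mikkelsen} F. R. Mikkelsen, N. R. Hansen. Degrees of freedom for piecewise Lipschitz estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2018.
\bibitem{moody} J. Moody. The effective number of parameters: an analysis of generalization and regularization in nonlinear learning systems. \emph{NIPS}, 1991.
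\bibitem{mvv} K. Mulmuley, U. Vazirani, V. Vazirani. Matching is as easy as matrix inversion. \emph{Combinatorica}, 1987.
\bibitem{coupled} N. Oliveira, J. Lei, R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. \emph{Electron. J. Stat.}, 2024.
\bibitem{richards} D. Richards, I. Kuzborskij. Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. \emph{NeurIPS}, 2021.
\bibitem{seymour} P. Seymour, T. Zaslavsky. Averaging sets: a generalization of mean values and spherical designs. \emph{Adv. Math.}, 1984.
\bibitem{stein} C. Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 1981.
\bibitem{subag} E. Subag. Following the ground states of full-RSB spherical spin glasses. \emph{Comm. Pure Appl. Math.}, 2021.
\bibitem{tibshirani} R. J. Tibshirani. Degrees of freedom and model search. \emph{Statist. Sinica}, 2015.
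\bibitem{ustunel} A. S. \"Ust\"unel, M. Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem{wainwright} M. Wainwright. \emph{High-Dimensional Statistics}. Cambridge University Press, 2019.
\end{thebibliography}

\appendix

\section{Assumptions and Examples}\label{app:examples}

\subsection{Every degree occurs}

Take $f^\star=0$, $\lambda=0$, $p=1$ and $N=n$. For a small absolute constant $c$ and $M\le e^{cn}$, choose $v_1,\ldots,v_M$ of norm $\sqrt n$ at mutual distances at least $\sqrt n$. Let $u$ be a smooth curve whose part inside the ball of radius $10\sqrt n$ lies on the rays $\{tv_j:t\ge1\}$. Let it visit $v_j$ once, with $u(\theta)=(1+(\theta-j)^2)v_j$ near $\theta=j$.

With high probability, $\|\xi\|\le2\sqrt n$ and $\max_j\ip\xi{v_j}<n$. The global minimizer is then the $j$ attaining this maximum. It is a well with $\gamma=1$, $\rho=1/2$ and $S=0$. For large $M$, Sudakov's inequality, the union bound and concentration give $\dhid=\max_j\ip\xi{v_j}\asymp\sqrt{n\log M}$. The degree is therefore of order $\log M$.

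\subsection{Why a radius is necessary}

Take $f^\star=0$, $f(x_i;\theta)=\sigma\theta_i^3$ and $\lambda=\sigma^2/n$. The global minimizer has $u_i=\psi(\xi_i)$ for a nondecreasing function with $|\psi(x)|\le|x|$. Nonzero stationary coordinates solve $\xi_i=\theta_i^3+1/(3\theta_i)$. Hence the minimizer is almost surely nondegenerate, and $\psi$ leaves zero by a jump.

Integration by parts gives $\E[\xi_1\psi(\xi_1)-\psi'(\xi_1)]>0$, so $\dhid/n$ tends to a positive constant. Yet a truncation of the Hermite expansion of $\psi$ at bounded degree approximates $u$ within $\rho\sqrt n/4$ with high probability, for any fixed $\rho$. Many small jumps can hide overfitting cheaply, and \eqref{eq:growth} excludes them.

\section{Stability and Degree Proofs}

\subsection{Preliminaries}

Write $\Gamma$ for the standard Gaussian measure on $\R^n$ and $\Phi$ for the normal distribution function. We use two standard facts \cite{ledoux}. An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. The open $\tau$-neighbourhood of a set of Gaussian measure at least $q$ has measure at least $\Phi(\Phi^{-1}(q)+\tau)$.

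\paragraph{Branches.}
By the implicit function theorem and second countability, the pairs $(\xi,\theta)$ with $\theta$ a nondegenerate local minimizer are covered by countably many $C^1$ graphs over $\xi$. Along each graph, $D_\xi u=S$. Therefore the set on which a learning rule is nondegenerate splits into countably many Borel pieces, on each of which $u$ agrees with a $C^1$ map having Jacobian $S$. Any Borel set of such pairs has a Borel selection, obtained by taking the first available graph. Being a well is a Borel condition, since \eqref{eq:growth} can be tested on a countable dense set.

\paragraph{Monotonicity.}
Put $V_\xi(\theta)=\|\xi\|^2/2-\cE_\xi(\theta)$. This is affine in $\xi$, with slope $u(\theta)$. Let $\theta,\theta'$ be minimizers at $\xi,\xi'$, with fits $u,u'$. Adding their optimality inequalities gives
\begin{align}
\ip{\xi-\xi'}{u-u'}&\ge0&&\text{if both are global minimizers,}\label{eq:mono}\\
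\ip{\xi-\xi'}{u-u'}&\ge\gamma\|u-u'\|^2&&\text{if both are wells and }\|\pi(\theta)-\pi(\theta')\|<r.\label{eq:coco}
\end{align}

\paragraph{Rotation.}
In \eqref{eq:split}, the vector $w=\sqrt{1-\eps}\,\zeta-\sqrt\eps\,z$ is standard Gaussian and independent of $\xi$, and $\zeta=\sqrt\eps\,\xi+\sqrt{1-\eps}\,w$. Thus
\begin{equation}\label{eq:rot}
\ip\zeta{Au}-\sqrt\eps\,\tr(AS)=\sqrt\eps\,\bigl(\ip\xi{Au}-\tr(AS)\bigr)+\sqrt{1-\eps}\,\ip w{Au}.
\end{equation}

\begin{lemma}[Cost of a shift]\label{lem:shift}
Let $E\subset\R^n$ be a countable disjoint union of measurable pieces, on each of which $v:E\to\R^n$ agrees with a $C^1$ map. Suppose that the Jacobian $B$ of that map has $\|B\|_{\rm op}\le1/2$ on the piece, and that $T(x)=x+v(x)$ is injective on $E$. Then
\[
\Gamma(TE)\ge\int_E\exp\bigl(-\ip xv+\tr B-\tfrac12\|v\|^2-\|B\|_F^2\bigr)\,d\Gamma(x).
\]
\end{lemma}

\begin{proof}
Changing variables on each piece gives $\Gamma(TE)=\int_Ee^{-\ip xv-\|v\|^2/2}\det(I+B)\,d\Gamma$. For $k\ge2$ we have $|\tr B^k|\le2^{2-k}\|B\|_F^2$. The series for the logarithm then gives $\log\det(I+B)\ge\tr B-\|B\|_F^2$.
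\end{proof}

We will twice apply the lemma with $z$ fixed, $x=\zeta$, and $v=sAu$, where $|s|=\gamma/(2\sqrt N)$. Then $B=s\sqrt\eps AS$, and at a well
\begin{equation}\label{eq:small}
\|B\|_{\rm op}\le\tfrac12,\qquad \tfrac12\|v\|^2+\|B\|_F^2\le\tfrac18+\tfrac14<\tfrac12 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:forward}}\label{app:forward}

Condition on $(z,c)$. Let $E$ be the set of $\zeta$ for which $\wh\theta$ is a well with $\|\pi(\wh\theta)-c\|<r/2$. By \eqref{eq:coco}, the map $\zeta\mapsto u$ is $(\sqrt\eps/\gamma)$-Lipschitz on $E$. For $s=\pm\gamma/(2\sqrt N)$, the map $sAu$ is therefore $1/2$-Lipschitz, and $\zeta\mapsto\zeta+sAu$ is injective on $E$.

Let $a$ be the left side of \eqref{eq:rot}. Lemma~\ref{lem:shift} and \eqref{eq:small} give $\int_Ee^{-sa}\,d\Gamma\le e^{1/2}$ for both signs of $s$. By Markov's inequality,
\[
\PP\bigl(\zeta\in E,\ |a|>3L\sqrt N/\gamma\bigr)\le2e^{1/2-3L/2}\le2e^{-L}.
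\]
Given $\xi$, the variable $\ip w{Au}$ is centered Gaussian, with variance at most $N$ if $\wh\theta$ is a well. In that case its absolute value exceeds $2L\sqrt N$ with probability at most $2e^{-L}$. Substituting both bounds into \eqref{eq:rot} proves the theorem.\qed

\subsection{Few wells compete}\label{app:few}

Until the end of Appendix~\ref{app:converse}, we work under the assumptions of Theorem~\ref{thm:converse}, with $L=\log(1/\eta)\ge1$.

\begin{lemma}\label{lem:few}
Suppose that $\eps\le1/D$ and $12\sqrt{\eps L}\le\gamma\rho^2/64$. There is $M$, with $\log M=O(L^2/(\gamma\rho)^2)$, such that for each $z$ one can choose at most $M$ disjoint subsets of $\{\zeta:\xi\in\cW\}$, called heavy classes, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Fits from the same class are within $r/8$, and fits from different classes are at least $r$ apart.
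\item $\PP(\xi\in\cW,\ \zeta\text{ is in no heavy class})\le3\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E_z$ be the set of $\zeta$ for which
\[
\xi\in\cW,\qquad \ip wu\le\sqrt{2NL},\qquad
\sup_{\|u(\theta)\|^2\le N}|\ip\zeta{u(\theta)}|\le3N\sqrt L .
\]
The supremum is $\sqrt N$-Lipschitz in $\zeta$ and has mean at most $N$ by \eqref{eq:scale}. Since $w$ is independent of $\xi$, concentration gives $\PP(\xi\in\cW,\ \zeta\notin E_z)\le2\eta$.

Fix $z$. If $\zeta,\zeta'\in E_z$ and $\|u-u'\|<r$, then \eqref{eq:coco} gives
\[
\gamma\|u-u'\|^2\le\sqrt\eps\,\ip{\zeta-\zeta'}{u-u'}\le12\sqrt{\eps L}\,N\le\gamma r^2/64 .
\]
Hence $\|u-u'\|<r$ is an equivalence relation on $E_z$, and its classes $C_j$ satisfy (i). There are finitely many of them, because the fits are bounded. Put $p_j=\Gamma(C_j)$.

Let $T(\zeta)=\zeta+su$ with $s=\gamma/(2\sqrt N)$. By \eqref{eq:mono},
\[
\|T\zeta-T\zeta'\|^2\ge\|\zeta-\zeta'\|^2+s^2\|u-u'\|^2 .
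\]
So $T$ is injective on $E_z$, and the sets $TC_j$ are at mutual distance at least $sr=2\tau$, where $\tau=\gamma\rho/4$. On $E_z$, identity \eqref{eq:rot} and $\eps D\le1$ give
\[
\ip\zeta u-\sqrt\eps\,\tr S\le\sqrt N+\sqrt{2NL}\le3L\sqrt N .
\]
Lemma~\ref{lem:shift} and \eqref{eq:small} now yield $\Gamma(TC_j)\ge e^{-3L/2-1/2}p_j\ge\eta^2p_j$.

The open $\tau$-neighbourhoods of the sets $TC_j$ are disjoint. Isoperimetry therefore gives
\[
\sum_{j:\,p_j>0}\Phi\bigl(\Phi^{-1}(\eta^2p_j)+\tau\bigr)\le1 .
\]
Since $(\log\Phi)'(x)\ge-x$, we have $\Phi(x+\tau)\ge\eta^{-3}\Phi(x)$ for $x\le-\tau-3L/\tau$. Set $1/M=\Phi(-\tau-3L/\tau)$, so that $\log M$ has the stated order. Call $C_j$ heavy if $p_j\ge1/M$. Each other class contributes at least $p_j/\eta$ to the sum, so these classes have total measure at most $\eta$. Membership in a heavy class is jointly measurable in $(z,\zeta)$ by Fubini's theorem, and integrating over $z$ proves (ii).
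\end{proof}

\subsection{Near ties are rare}

The \emph{level} of a fit $u$ with $\|u\|^2\le N$ is $\lfloor4\|u\|^2/r^2\rfloor$. There are at most $5/\rho^2$ levels. For $\xi\in\cW$ and $\mu>0$, a \emph{$\mu$-rival} is a parameter $\widetilde\theta$ whose fit $\widetilde u$ satisfies
\[
\|\widetilde u\|^2\le N,\qquad \|\widetilde u-u\|\ge r,\qquad
\mathrm{level}(\widetilde u)\le\mathrm{level}(u),\qquad
V_\xi(\widetilde\theta)>V_\xi(\wh\theta)-\mu .
\]
The set of $\xi$ having a rival is the projection of a Borel set, so it is Lebesgue measurable.

\begin{lemma}[Isolation]\label{lem:iso}
$\PP(\xi\in\cW\text{ has a $\mu$-rival})\le960\,\gamma^{-1}\rho^{-6}\mu\sqrt{D/N}$.
\end{lemma}

\begin{proof}
Fix a level, and let $E$ be the set of $\xi\in\cW$ whose fit has this level and which have a $\mu$-rival. Put
\[
T_s(\xi)=\xi+su,\qquad 0\le s\le s_0:=\frac{\gamma\rho^2}{24\sqrt{ND}} .
\]
Each $T_s$ is injective by \eqref{eq:mono}. In Lemma~\ref{lem:shift} we have $B=sS$, and the exponent is at least $-s\sqrt{ND}-3s^2N/(2\gamma^2)\ge-\log2$. Hence $\Gamma(T_sE)\ge\Gamma(E)/2$.

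Suppose that $T_s\xi_1=T_t\xi_2$, with $\xi_1,\xi_2\in E$ and $0\le t<s\le s_0$. Write $\theta_1,\theta_2$ for the outputs, $u_1,u_2$ for their fits, and $\Delta=u_2-u_1$. Then $\xi_2-\xi_1=su_1-tu_2$, and so
\begin{equation}\label{eq:collision}
\ip{\xi_2-\xi_1}{\Delta}=\frac{s-t}2\bigl(\|u_2\|^2-\|u_1\|^2\bigr)-\frac{s+t}2\|\Delta\|^2 .
\end{equation}
The left side is nonnegative and the levels agree, so $\|\Delta\|^2\le r^2/4$. Thus \eqref{eq:coco} applies. Together with \eqref{eq:collision} it gives $\gamma\|\Delta\|^2\le(s-t)\sqrt N\|\Delta\|$, that is,
\[
\|\Delta\|\le(s-t)\sqrt N/\gamma .
\]

Let $\widetilde\theta$ be a $\mu$-rival at $\xi_2$. Global optimality gives $V_{\xi_2}(\widetilde\theta)>V_{\xi_2}(\theta_1)-\mu$ and $V_{\xi_1}(\widetilde\theta)\le V_{\xi_1}(\theta_1)$. Subtracting, $\mu>\ip{\xi_2-\xi_1}{u_1-\widetilde u}$. The definition of a rival also gives
\[
2\ip{u_2}{u_2-\widetilde u}=\|u_2-\widetilde u\|^2+\|u_2\|^2-\|\widetilde u\|^2\ge3r^2/4 .
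\]
Using $\xi_2-\xi_1=(s-t)u_2-s\Delta$, we obtain
\begin{align*}
\mu&>(s-t)\ip{u_2}{u_2-\widetilde u}-(s-t)\ip{u_2}{\Delta}-s\ip{\Delta}{u_1-\widetilde u}\\
&\ge(s-t)\frac{3r^2}8-3s\sqrt N\|\Delta\|
\ \ge\ (s-t)\Bigl(\frac{3r^2}8-\frac{3s_0N}\gamma\Bigr)\ \ge\ (s-t)\frac{r^2}4 .
\end{align*}
Consequently the sets $T_sE$ are disjoint as $s$ ranges over the multiples of $4\mu/r^2$ in $[0,s_0]$. There are at least $s_0r^2/(4\mu)$ such multiples. Therefore
\[
\Gamma(E)\le\frac{8\mu}{s_0r^2}=\frac{192\mu}{\gamma\rho^4}\sqrt{\frac DN},
\]
and summing over the levels proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Set $\mu=\eta\gamma\rho^6\sqrt{N/D}/960$, so that the probability in Lemma~\ref{lem:iso} is at most $\eta$. Choose $c_0$ so that $\eps\le c_0/D$ implies the hypotheses of Lemma~\ref{lem:few} and
\begin{equation}\label{eq:union}
\frac{10M}{\rho^2}\exp\Bigl(-\frac{\mu^2}{36\eps N}\Bigr)\le\eta .
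\end{equation}
Since $\mu^2/(\eps N)=(\eta\gamma\rho^6/960)^2/(\eps D)$ and $\log M=O(L^2/(\gamma\rho)^2)$, this is possible with $1/c_0$ polynomially bounded.

Fix $z$ and split the heavy classes by level, which produces at most $5M/\rho^2$ nonempty cells. For a cell $C$, define
\[
F_C(x)=\sup_{\zeta''\in C}V_x\bigl(\wh\theta(\sqrt{1-\eps}\,z+\sqrt\eps\,\zeta'')\bigr).
\]
This function is finite and $\sqrt N$-Lipschitz. Given $z$, the difference $F_C(\xi)-F_C(\xi')$ has mean zero and is $\sqrt{2\eps N}$-Lipschitz in $(\zeta,\zeta')$. By concentration and \eqref{eq:union}, with conditional probability at least $1-\eta$,
\begin{equation}\label{eq:values}
|F_C(\xi)-F_C(\xi')|\le\mu/3\quad\text{for all cells }C .
\end{equation}

Now suppose that \eqref{eq:values} holds, that $\zeta$ and $\zeta'$ lie in cells $C$ and $C'$, and that $\|u-u'\|>r/8$. The two cells belong to different classes. Assume first that $\mathrm{level}(u')\le\mathrm{level}(u)$. Global optimality at $\xi'$ gives $F_{C'}(\xi')\ge F_C(\xi')$. Hence
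\[
F_{C'}(\xi)\ge F_C(\xi)-2\mu/3=V_\xi(\wh\theta(\xi))-2\mu/3 .
\]
Some output from $C'$ is therefore a $\mu$-rival at $\xi$. If the levels are in the opposite order, then $\xi'$ has a $\mu$-rival.

So the event in the theorem requires that $\zeta$ or $\zeta'$ miss the heavy classes, that \eqref{eq:values} fail, or that $\xi$ or $\xi'$ have a rival. Its probability is at most $6\eta+\eta+2\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We view all maps as functions of $\xi$. Let $Q=\sum_kQ_k$ be the Hermite decomposition of a square integrable map. The operator $Q\mapsto\E[Q(\xi')\mid\xi]$ multiplies $Q_k$ by $(1-\eps)^k$. For Lipschitz $Q$ we have $\E\|DQ\|_F^2=\sum_kk\,\E\|Q_k\|^2$.

\begin{proof}[Proof of (a)]
Let $\eps=\delta\rho^2/(64D)$ and $c=P(\xi')$. Then
\[
\E\|P(\xi)-c\|^2=2\sum_{k\le D}\bigl(1-(1-\eps)^k\bigr)\E\|P_k\|^2\le2\eps DN,
\]
so $\PP(\|P(\xi)-c\|\ge r/4)\le\delta/2$. Put $L=\log(8/\delta)$. Let $\wh\theta$ select, whenever one exists, a well that is found by $P$ and satisfies
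\[
|\dhid|>\frac{5L}\gamma\sqrt{\frac N\eps}=\frac{40\log(8/\delta)}{\gamma\rho\sqrt\delta}\sqrt{ND}.
\]
If it exists and $\|P(\xi)-c\|<r/4$, then $\|u-c\|<r/2$. Theorem~\ref{thm:forward} bounds the probability of this event by $\delta/2$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\delta_1=\delta/3$. Apply Theorem~\ref{thm:converse} with $9\eta=\delta_1^2\rho/32$ and $\eps=c_0/D$. Define
\[
q(\xi)=\PP(\xi'\in\cW\mid\xi),\qquad
v(\xi)=\E[u'\mathbf 1_{\cW}(\xi')\mid\xi],\qquad
Q=\frac{v}{\max(q,\delta_1)} .
\]
The map $Q$ is Lipschitz and $\|Q\|\le\sqrt N$. We first show that it approximates $u$ on $\cW$.

Let $E=\{\xi\in\cW:q(\xi)<\delta_1\}$. Given $z$, the vectors $\xi,\xi'$ are independent with the same law. Jensen's inequality gives
\[
\Gamma(E)^2\le\PP(\xi\in E,\ \xi'\in E)\le\delta_1\Gamma(E),
\]
and so $\Gamma(E)\le\delta_1$. Next put $b(\xi)=\PP(\xi'\in\cW,\ \|u'-u\|>r/8\mid\xi)$. By Theorem~\ref{thm:converse} and Markov's inequality, $\PP(\xi\in\cW,\ b(\xi)>\delta_1\rho/32)\le\delta_1$. For every $\xi\in\cW$ outside these two exceptional sets,
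\[
\|Q(\xi)-u\|\le\frac r8+\frac{2\sqrt N\,b(\xi)}{\delta_1}\le\frac{3r}{16}.
\]

It remains to truncate $Q$. Almost everywhere, $\|DQ\|_F\le(\|Dv\|_F+\sqrt N\|\nabla q\|)/\delta_1$. Since $k(1-\eps)^{2k}\le1/(2e\eps)$, both $\E\|Dv\|_F^2$ and $N\E\|\nabla q\|^2$ are at most $N/(2e\eps)$. Hence $\E\|DQ\|_F^2\le N/(\eps\delta_1^2)$. Let
\[
P=\sum_{k\le D'}Q_k,\qquad D'=\frac{256}{\rho^2\delta_1^3\eps}=\frac{256}{\rho^2\delta_1^3c_0}\,D .
\]
Then $\E\|P\|^2\le N$ and $\E\|Q-P\|^2\le\E\|DQ\|_F^2/D'\le\delta_1(r/16)^2$. So $\|Q-P\|\le r/16$ outside a third set of probability at most $\delta_1$. Off the three sets, $\|P-u\|\le r/4$ on $\cW$.
\end{proof}

\section{Proofs for Section~\ref{sec:training}}\label{app:training}

\begin{proof}[Proof of Corollary~\ref{cor:retrain}]
Put $\eps=\tau^2/(\sigma^2+\tau^2)$, $z=\sqrt{1-\eps}\,\xi+\sqrt\eps\,\widetilde w$ and $\zeta=\sqrt\eps\,\xi-\sqrt{1-\eps}\,\widetilde w$. These are independent standard Gaussian vectors satisfying \eqref{eq:split}, and $Y+\tau\widetilde w=f^\star+\sqrt{\sigma^2+\tau^2}\,z$. Apply Theorem~\ref{thm:forward} with $c=\pi(\widetilde\theta)$ and $A=I$, and use \eqref{eq:gap}.
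\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gd}]
Condition on the initialization, and run the algorithm at $\xi$ and at $\xi'$. Let $e_k$ be the distance between the $k$th iterates. If the Hessian bounds hold at $\xi$, the gradient step at $\xi$ is $(1+\alpha\kappa)$-Lipschitz. At any point, the two gradients differ by $\sigma J^\top(\xi-\xi')/n$ up to sign. Thus
\[
e_{k+1}\le(1+\alpha\kappa)e_k+\alpha\sigma b\|\xi-\xi'\|/\sqrt n ,
\]
and the final distance is at most $\sigma bTe^{\kappa T}\|\xi-\xi'\|/\sqrt n$. Choose
\[
\eps=\min\bigl\{1,\ \delta r^2/(32\sigma^2b^2T^2e^{2\kappa T})\bigr\}.
\]
Since $\E\|\xi-\xi'\|^2=2\eps n$, the final distance is below $r/4$ with probability at least $1-2\delta$. Apply Theorem~\ref{thm:forward} with $c=\theta_T(\xi')$ and $L=\log(4/\delta)$, selecting a violating well as in the proof of Theorem~\ref{thm:main}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:neuron}]
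Write $F(\theta)=f(\theta)/\sigma=\sum_kF_k(\theta)$ according to Hermite degree. The moment condition gives
\[
\ip{F_k(\theta)}{F_l(\theta')}=\mathbf 1\{k=l\}\,d\,c_k(\theta^\top\theta')^k .
\]
Hence $X(\theta)=\ip\xi{F(\theta)}/d$ is a mixed spherical spin glass with covariance $\nu(\theta^\top\theta')/d$. Extend its $k$th component to $\R^d$ as a homogeneous polynomial of degree $k$. We use two known properties, both valid with probability tending to one. First, the derivatives of $X$ up to order three are bounded in operator norm on the unit ball by a constant depending on $\nu$ \cite{bsz}. Second, uniformly in $\theta\in\mathbb S^{d-1}$, the spectral distribution of $\nabla^2X(\theta)|_{\theta^\perp}$ approaches the semicircle law on $[-2\sqrt{\nu_2},2\sqrt{\nu_2}]$ \cite{subag}.

Up to a term free of $\theta$, we have $\cE_\xi/d=-X(\theta)-\beta\nu(m)$. Its spherical Hessian is
\[
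\mathcal H=aI-\nabla^2X(\theta)|_{\theta^\perp}-R,\qquad
a=\theta^\top\nabla X(\theta)+\beta m\nu'(m),
\]
where $R$ has rank at most one. Suppose $\theta$ is a local minimizer with $\mathcal H\succeq\kappa I$. The derivative bounds give $r=r(\nu,\beta,\kappa)>0$ such that $\cE_\xi(\theta')-\cE_\xi(\theta)\ge\kappa d\|\theta'-\theta\|^2/4$ for $\|\theta'-\theta\|<r$. Also $\|u(\theta')-u(\theta)\|^2\le d\nu_1\|\theta'-\theta\|^2$. So $\theta$ is a well with $\gamma=\min\{1,\kappa/(2\nu_1)\}$ and $N=d\max\{1,(1+\beta)^2\nu(1)\}$.

We can choose $\eps$ with $\eps d\to\infty$ and $\|\mathcal A(\xi)-\mathcal A(\xi')\|\to0$ in probability. For a polynomial of degree $D=o(d)$, take $\eps=(Dd)^{-1/2}$ and use the Hermite computation in Appendix~\ref{app:main}. For gradient flow, take $\eps=d^{-1/2}$. The two objectives differ by $\sqrt{2\eps}$ times a copy of $X$, so Gr\"onwall's inequality bounds the distance at time $T$ by $O(\sqrt\eps\,e^{O(T)})$.

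Let $\Pi_k$ project onto the span of the vectors $F_k(\theta)$, and take $A=\sum_k(k/K)\Pi_k$. On the tangent space, $DF_k^\top DF_k=d\,kc_kI$. With $\chi=\tr(\mathcal H^{-1})/d$ and $\sum_kk^2c_k=\nu_1+\nu_2$, this gives
\[
K\tr(AS)=d(\nu_1+\nu_2)\chi,\qquad
K\ip\xi{Au}=d\,\theta^\top\nabla X(\theta)+O_{\PP}(\sqrt d).
\]
The last term comes from $f^\star$ and does not depend on $\theta$. Apply Theorem~\ref{thm:forward} with $c=\mathcal A(\xi')$ and $L=(\eps d)^{1/4}$, again selecting a violating well. With probability tending to one, all the minimizers in the statement satisfy
\begin{equation}\label{eq:rs}
\theta^\top\nabla X(\theta)=(\nu_1+\nu_2)\chi+o(1).
\end{equation}

Finally, $a$ is bounded, and $\mathcal H\succeq\kappa I$ together with the semicircle law gives $a\ge2\sqrt{\nu_2}+\kappa-o(1)$. The formula for the Stieltjes transform of the semicircle law then yields
\[
a=\chi^{-1}+\nu_2\chi+o(1),\qquad 0<\chi\le\nu_2^{-1/2}-\kappa'
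\]
for a constant $\kappa'>0$. Subtracting \eqref{eq:rs} leaves $\beta m\nu'(m)=\chi^{-1}-\nu_1\chi+o(1)$. The function $\chi^{-1}-\nu_1\chi$ is strictly decreasing and equals $(\nu_2-\nu_1)/\sqrt{\nu_2}$ at $\chi=\nu_2^{-1/2}$. The margin $\kappa'$ absorbs the $o(1)$ term.
\end{proof}

\section{Extended Related Work}\label{app:related}

\subsection{Degrees of freedom and generalization}

Hansen and Sokol \cite{hansen} showed that the divergence of a nonconvex least squares estimator can underestimate its degrees of freedom, with a nonnegative bias. Tibshirani \cite{tibshirani} studied the cost of model search for subset selection, and Mikkelsen and Hansen \cite{mikkelsen} gave a boundary integral for piecewise Lipschitz estimators. The quantity $\dhid$ is a sample by sample version of this correction. Other recent bounds for trained networks use Hessians along the trajectory \cite{clerico} or the spectra of learned features \cite{lixu}. They are upper bounds on the gap and do not identify its value.

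\subsection{Stable algorithms and random landscapes}

The use of noise stability to rule out low degree polynomials in random optimization is due to \cite{gjw}. The name ``well'' and the idea that a stable algorithm must follow a well as the instance changes are taken from \cite{huang}. Gong, Huang, Li and Sellke \cite{gong} use stability against isolated perceptron solutions. The prediction that dynamics ends in marginal states goes back to the physics literature \cite{ck}.

Two earlier general equivalences are similar in spirit. Chatterjee \cite{chatterjee} relates chaos of the maximizer of a Gaussian field to a small variance of the maximum. Bandeira et al.\ \cite{franz} relate low degree hardness of detection to a free energy criterion. To our knowledge, no earlier result bounds the degree of a search problem from both sides by the error in a generalization formula.

\subsection{Tools}

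Lemma~\ref{lem:shift} is the finite dimensional form of Ramer's change of variables formula \cite{ustunel}. The splitting \eqref{eq:split} is the one used in data fission and the coupled bootstrap \cite{fission,coupled}. Lemma~\ref{lem:few} plays the role of Sudakov minoration for minima that move with the noise. Lemma~\ref{lem:iso} is modelled on isolation for random linear objectives \cite{mvv} and anticoncentration of Gaussian maxima \cite{cck}, with $\dhid$ in place of the size of the problem. Passing from noise stability to polynomial approximation follows \cite{kos}.

\end{document}
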